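# TREE-MARINA: Optimal Communication for Non-Convex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose and analyze TREE-MARINA, a method with compressed communication for minimizing an average of $n$ non-convex, $L_i$-smooth functions on $\mathbb R^d$. The MARINA method of Gorbunov et al. (2021) finds an $\varepsilon$-stationary point by sending $O(d+dL\Delta_0/(\sqrt n\,\varepsilon^2))$ coordinates per worker, where $\Delta_0$ is the initial gap and $L$ is the quadratic mean of the $L_i$. Later work replaced $L$ by the arithmetic mean or by a mean-squared smoothness constant. Under the original assumptions, we replace it by a constant that exceeds none of these and is at most the power mean $(\frac1n\sum_iL_i^{2/3})^{3/2}$. The gain over all these bounds can be polynomial in $n$, and the number of rounds is that of gradient descent. We also prove a lower bound on the number of *bits* sent by arbitrary interactive randomized protocols. It shows that in high dimension our bound is minimax optimal up to a constant factor, and that the exponent $2/3$ cannot be lowered. Finally, we extend the upper bound to similar workers and to the Polyak-Łojasiewicz condition.

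## 1. Introduction

When a model is trained on data held by many machines, sending gradients often takes longer than computing them. The usual remedy is to compress the messages, which raises a basic question: how much must the workers send before the server can find a nearly stationary point?

The reference result is Theorem 2.1 of Gorbunov et al. (2021). Given an unbiased compressor with variance parameter $\omega$ and a probability $p$ of sending uncompressed gradients, their method MARINA needs
$$O\left(\frac{\Delta_0\bar L_2}{\varepsilon^2}\left(1+\sqrt{\frac{(1-p)\omega}{pn}}\right)\right)\tag{1}$$
rounds, where $\bar L_2^2=\frac1n\sum_iL_i^2$. With the best parameters, each worker sends $O(d\bar L_2\Delta_0/(\sqrt n\varepsilon^2))$ coordinates after the first round. Several papers have since sharpened the smoothness constant (see Table 1). To our knowledge, two questions remained open: which constant is the right one, and whether a general protocol can beat the factor $d/\sqrt n$.

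**Table 1.** Communication per worker needed for $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, in units of $d\Delta_0/\varepsilon^2$. Numerical constants and the first round are omitted. Earlier upper bounds count real coordinates. Corollary 2.1 counts coordinates and, for $d\ge n$, also bits. Theorem 4.1 counts bits and takes $L_1\ge\dots\ge L_n$. The constants are defined in Sections 1.3 and 3, and always $\Lambda\le\min\{\bar L_{2/3},\mathcal L_1\}\le\min\{\bar L_1,\mathcal L_2\}\le\bar L_2$.

| Method | Citation | Communication |
|---|---|---|
| MARINA | Gorbunov et al. (2021) | $\bar L_2/\sqrt n$ |
| MARINA, DASHA | Szlendak et al. (2022); Tyurin & Richtárik (2023) | $\mathcal L_2/\sqrt n$ |
| PAGE, importance sampling of workers | Tyurin et al. (2023) | $\bar L_1/\sqrt n$ |
| **TREE-MARINA** | **Cor. 2.1 (new)** | $\Lambda/\sqrt n$ |
| MARINA with PermK, $d\ge n$ | Szlendak et al. (2022) | $L_f/n+L_\pm/\sqrt n$ |
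| **Centered TREE-MARINA** | **Thm. 3.1 (new)** | $L_f/n+\Lambda_f/\sqrt n$, where $\Lambda_f\le L_\pm$ |
| **Lower bound** | **Thm. 4.1 (new)** | $\max_{m\ge2}m^{3/2}L_m/n^2$ |

### 1.1 Contributions

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{2}$$
in which only worker $i$ can evaluate $f_i$ and all workers talk to one server.

• **TREE-MARINA.** At the same average traffic per round, our round complexity is never worse than (1), up to an absolute constant, whatever compressor and probability MARINA uses. The quadratic mean $\bar L_2$ is replaced by a constant $\Lambda\le\bar L_{2/3}$. On some problems this improves every earlier entry of Table 1 by a factor of order $n/\log^{3/2}n$. The method does not need to know the individual $L_i$.

• **Lower Bound in Bits.** For $L$-smooth local functions in high dimension, every protocol must send $\Omega(dL\Delta_0/(\sqrt n\varepsilon^2))$ bits per worker. We assume nothing about the form of the messages or iterates, and the number of local gradient evaluations may be exponential in $d$. Thus the factor $d/\sqrt n$ cannot be improved, and any gain has to come from the smoothness constant.

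• **The Critical Exponent.** If the $q$-th power mean of the $L_i$ is at most $L$, the optimal total number of bits is $\Theta(d\,n^{\max\{1/2,\,1/q-1\}}L\Delta_0/\varepsilon^2)$ for small $\varepsilon$ and large $d$. The rate proved for MARINA at $q=2$ is therefore attainable exactly when $q\ge2/3$.

• **Extensions.** The same improvement holds under the Polyak-Łojasiewicz (PŁ) condition and in the Hessian-variance setting of Szlendak et al. (2022).

### 1.2 Related Work

**Compressed Communications.** Szlendak et al. (2022) analyzed MARINA under mean-squared smoothness and with correlated compressors. DASHA (Tyurin & Richtárik, 2023) removed its uncompressed rounds. The arithmetic mean of the $L_i$ was reached for PAGE (Li et al., 2021) by Tyurin et al. (2023), and for error feedback by Richtárik et al. (2024). Gruntkowska et al. (2024) and Begunov & Tyurin (2026) also compress the server's broadcasts, which we do not count.

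**Gradient Estimators.** Our method is assembled from known parts. Compressing the differences in a recursive estimator is the idea of MARINA, and normalized steps appear in SPIDER (Fang et al., 2018). Dyadic partial sums come from private counting (Dwork et al., 2010; Chan et al., 2011), and Asi et al. (2021) and Arora et al. (2023) applied them to gradient differences. Random rounding with integer coding is used in QSGD (Alistarh et al., 2017). Workers with small updates also communicate less in the methods of Chen et al. (2018) and Chen et al. (2022). Our contribution is the choice of grid across the levels of the tree, together with its analysis.

**Lower Bounds.** The bounds for compressed methods of Huang et al. (2022), He et al. (2023) and Tyurin (2025) use particular compressors and restrict how iterates are formed. Two recent oracle lower bounds are closer to our argument. Peng et al. (2026) showed that individually smooth finite sums require $\Omega(\sqrt nL\Delta_0/\varepsilon^2)$ gradient evaluations. Like them, we spread each hidden direction over all components and add up the costs of successive stages. Xia & Yuan (2026) obtained a factor $d$ for zeroth-order methods by coupling a hidden chain (Carmon et al., 2020) to a gated, reusable workspace, and our instance has the same architecture. Neither result bounds communication, since a worker may query often and say little. Our estimate for a single stage is in the spirit of the data processing inequalities of Garg et al. (2014) and Braverman et al. (2016).

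### 1.3 Preliminaries

We use the two assumptions of Gorbunov et al. (2021).

**Assumption 1.1 (Lower bound).** $f_*=\inf f>-\infty$.

**Assumption 1.2 (Smoothness).** For each $i$, the gradient $\nabla f_i$ is $L_i$-Lipschitz.

Let $L_f>0$ be the Lipschitz constant of $\nabla f$. Put $\Delta_0=f(x^0)-f_*$ and $G_0=\frac1n\sum_i\|\nabla f_i(x^0)\|$.

**Definition 1.1 (Smoothness means).** For $q>0$, let
$$\bar L_q=\Big(\frac1n\sum_iL_i^q\Big)^{1/q},\qquad \mathcal L_q=\sup_{x\ne y}\frac{\big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^q\big)^{1/q}}{\|x-y\|},$$
and define
$$\Lambda=\min\Big\{\bar L_{2/3},\ \inf_{2/3<q\le1}(3q-2)^{-3/2}\mathcal L_q\Big\}.$$

Both $\bar L_q$ and $\mathcal L_q$ are non-decreasing in $q$. Passing from $q$ to $q'>q$ multiplies them by at most $n^{1/q-1/q'}$, and $\mathcal L_q\le\bar L_q$. Consequently,
$$\max\{L_f,\Lambda\}\le\mathcal L_1\le\min\{\bar L_1,\mathcal L_2\},\qquad \frac{L_f}{\sqrt n}\le\mathcal L_{2/3}\le\Lambda\le e^{3/4}\ln^{3/2}(en)\,\mathcal L_{2/3}.\tag{3}$$
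The last inequality follows by taking $3q-2=1/\ln(en)$. By Cauchy-Schwarz, $\mathcal L_1$ is also at most every importance-weighted version of $\mathcal L_2$.

**Definition 1.2 (Random rounding).** For $\tau>0$, the operator $\mathcal Q_\tau$ rounds each coordinate, independently and without bias, to one of the two neighboring multiples of $\tau/\sqrt d$. Every call uses fresh randomness.

The *cost* of a method is the expected number of non-zero components sent to the server, divided by $n$. This is the measure used for MARINA, averaged over workers. The *bit cost* is defined in the same way with bits.

## 2. TREE-MARINA

Let $r_k$ be the largest power of two that divides $k$. At iteration $k$, MARINA compresses the change in the gradient since iteration $k-1$. Algorithm 1 compresses the change since iteration $k-r_k$, and it uses a finer grid when $r_k$ is larger. Each party stores $O(\log K)$ past vectors.

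> **Algorithm 1** TREE-MARINA
>
> 1. **Input:** $x^0$, step length $\gamma$, resolutions $\tau_0$ and $\tau$, number of rounds $K$.
> 2. Worker $i$ sends $\mathcal Q_{\tau_0}(\nabla f_i(x^0))$. Let $g^0$ be the average of these messages.
> 3. **For** $k=1,\dots,K-1$:
>    - The server broadcasts $x^k=x^{k-1}-\gamma g^{k-1}/\|g^{k-1}\|$ (or $x^k=x^{k-1}$ if $g^{k-1}=0$).
>    - Worker $i$ forms $\delta_i^k=\nabla f_i(x^k)-\nabla f_i(x^{k-r_k})$ and sends $\mathcal Q_{\tau_k}(\delta_i^k)$, where $\tau_k=\tau/\sqrt{r_k}$.
>    - The server sets $g^k=g^{k-r_k}+\frac1n\sum_i\mathcal Q_{\tau_k}(\delta_i^k)$.
> 4. Let $\bar g=\frac1K\sum_{k<K}\|g^k\|$. **Return** $\hat x=x^k$, with $k$ uniform on $\{k<K:\|g^k\|\le2\bar g\}$.

The following heuristic, which the proofs do not use, explains the exponent. If worker $i$ refreshes its gradient at rate $\rho_i$, it contributes an error of about $\gamma L_i/(n\rho_i)$, and these errors add in squares. Minimizing $\sum_iL_i^2/\rho_i^2$ with $\sum_i\rho_i$ fixed gives $\rho_i\propto L_i^{2/3}$. The grid finds this allocation by itself, because a difference of size $L_i\gamma r$ reaches the resolution $\tau/\sqrt r$ when $1/r\propto L_i^{2/3}$.

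### 2.1 Convergence Results for Non-Convex Problems

Our main result has one free parameter, the target density $\rho$ of the messages.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold, and fix $\rho,\varepsilon>0$. Set*
$$M=L_f+\frac{13\Lambda}{\rho\sqrt n},\qquad\gamma=\frac{\varepsilon}{4M},\qquad\tau=\frac{\Lambda\gamma}{\rho^{3/2}},\qquad\tau_0=\frac{\varepsilon\sqrt n}{8}.$$
*After*
$$K=\left\lceil\frac{16M\Delta_0}{\varepsilon^2}\right\rceil$$
*rounds, TREE-MARINA returns $\hat x$ with $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. Its cost is at most $d+13\rho d(K-1)$, and its bit cost is*
$$O\Big(d\log\Big(2+\frac{G_0}{\sqrt n\,\varepsilon}\Big)+(1+\rho d)(K-1)\Big).$$
*The same holds if $L_f$, $\Lambda$ and $\Delta_0$ are replaced throughout by positive upper bounds.*

The proof is in Appendix B.1.

**Corollary 2.1.** *With $\rho=\Lambda/(\sqrt nL_f)$, the method uses $\lceil224L_f\Delta_0/\varepsilon^2\rceil$ rounds and has cost*
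$$d+O\left(\frac{d\,\Lambda\,\Delta_0}{\sqrt n\,\varepsilon^2}\right).$$
*If $d\ge n$, the second term also bounds the bit cost of all rounds after the first.*

Let us compare Theorem 2.1 with (1). Suppose MARINA uses a compressor $\mathcal Q$ with variance parameter $\omega$ and expected density $\zeta\le d$. For the all-ones vector $\mathbf 1$, Cauchy-Schwarz gives
$$d=\mathbf E\langle\mathcal Q(\mathbf 1),\mathbf 1\rangle\le\sqrt{\zeta(1+\omega)d},$$
so $\omega\ge d/\zeta-1$. Write MARINA's traffic per round as $\rho d=pd+(1-p)\zeta$. Then $\rho\ge\max\{p,\zeta/d\}$, and therefore
$$1+\sqrt{\frac{(1-p)\omega}{pn}}\ \ge\ 1+\frac{1/\rho-1}{\sqrt n}\ \ge\ \max\Big\{1,\frac1{\rho\sqrt n}\Big\}.$$
So at equal traffic, (1) is at least of order $\bar L_2+\bar L_2/(\rho\sqrt n)$, in units of $\Delta_0/\varepsilon^2$. Theorem 2.1 gives $L_f+\Lambda/(\rho\sqrt n)$.

Two examples show the size of the gain, in the units of Table 1.

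* **Unequal curvature.** Let the Lipschitz constants be $L_i=i^{-2}$. The bounds for MARINA, DASHA and PermK are of order $n^{-1}$, and importance sampling gives $n^{-3/2}$. Corollary 2.1 gives $n^{-2}$, which matches Theorem 4.1.
* **Localized losses.** Let all Lipschitz constants equal $1$, and suppose that only $O(1)$ local gradients are non-zero at each point. Then $\bar L_q=1$ and $\mathcal L_2\asymp L_\pm\asymp n^{-1/2}$, while $\mathcal L_{2/3}\asymp n^{-3/2}$. The best earlier bound is $n^{-1}$. By (3), ours is $O(n^{-2}\log^{3/2}n)$.

### 2.2 Convergence Results Under the PŁ Condition

**Assumption 2.1 (PŁ condition).** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.

**Theorem 2.2.** *Let Assumptions 1.1, 1.2 and 2.1 hold, and let $\varepsilon\le\Delta_0/2$. A restarted version of TREE-MARINA almost surely returns $\hat x$ with $f(\hat x)-f_*\le\varepsilon$. Its expected number of rounds is $O(\frac{L_f}\mu\log\frac{\Delta_0}\varepsilon)$, and its cost is*
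$$O\left(d\Big(1+\frac{\Lambda}{\mu\sqrt n}\Big)\log\frac{\Delta_0}\varepsilon\right).$$

The corresponding bound for MARINA has $\bar L_2$ in place of $\Lambda$. Appendix B.2 gives the restart rule and the proof.

## 3. Similar Workers

When the local functions share most of their curvature, the common part should be sent only once. For a smooth function $\psi$, let $\Lambda_\psi$ be the constant of Definition 1.1 for the functions $f_i-\psi$. The Hessian variance constant $L_\pm$ of Szlendak et al. (2022) is $\mathcal L_2$ for the functions $f_i-f$. Hence $\Lambda_f\le L_\pm$.

*Centered TREE-MARINA* changes iteration $k\ge1$ as follows. A uniformly random worker $j$ sends $\delta_j^k$ uncompressed, and the server broadcasts it. Worker $i$ then sends $\mathcal Q_{\tau_k}(\delta_i^k-\delta_j^k)$, and the server sets
$$g^k=g^{k-r_k}+\delta_j^k+\frac1n\sum_i\mathcal Q_{\tau_k}(\delta_i^k-\delta_j^k).$$

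**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\psi$ be smooth. With parameters that depend on $\psi$ only through $\Lambda_\psi$, centered TREE-MARINA reaches $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in $O(1+L_f\Delta_0/\varepsilon^2)$ rounds at cost*
$$d+O\left(\frac{d\Delta_0}{\varepsilon^2}\Big(\frac{L_f}n+\frac{\Lambda_\psi}{\sqrt n}\Big)\right).$$

The proof is in Appendix B.3.

## 4. Lower Bound

One real number can encode arbitrarily much information, so a lower bound for general protocols has to count bits.

**Definition 4.1 (Protocol).** All parties share a random seed and see every published bit. At each turn the server, using this information, either stops and outputs $\hat x$ or names a worker. That worker evaluates $(f_i,\nabla f_i)$ at adaptively chosen points, possibly none, and then publishes one bit. Its decisions are arbitrary measurable functions of the seed, the published bits and its own oracle answers. The protocol has *query budget* $N$ if no worker ever makes more than $N$ evaluations in total.

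Broadcasts and computation are free in this model. Algorithm 1 is such a protocol with $N=K$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $L_1\ge\dots\ge L_n\ge0$ and $2\le m\le n$, and suppose that*
$$T:=\left\lfloor\frac{c\sqrt m\,L_m\Delta}{n\varepsilon^2}\right\rfloor\ge1,\qquad d\ge CT\ln(2nNT).$$
*Consider the instances of (2) with $x^0=0$, $L_i$-smooth $f_i$, $\Delta_0\le\Delta$ and $G_0\le C\sqrt n\,\varepsilon$. If a protocol with query budget $N$ achieves $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on all of them, then on one of them its expected total number of bits is at least*
$$\frac{Tmd}{8000}=\Omega\left(\frac{d\,m^{3/2}L_m\Delta}{n\,\varepsilon^2}\right).$$

The proof is in Appendix C. Together with Theorem 2.1, it determines the minimax complexity.

**Corollary 4.1.** *Fix $n\ge2$ and $q,L,\Delta,G>0$. Take $\varepsilon$ small enough, then $N$ large enough, then $d$ large enough. On the class of instances with $\bar L_q\le L$, $\Delta_0\le\Delta$ and $G_0\le G$, the optimal worst-case expected total number of bits is*
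$$\Theta\left(d\,n^{\max\{1/2,\;1/q-1\}}\,\frac{L\Delta}{\varepsilon^2}\right),$$
*with constants depending only on $q$. TREE-MARINA attains it. For $q>2/3$, the same is true on the larger class with $\mathcal L_q\le L$.*

The bounds are also close for a fixed sequence $(L_i)$. With $W=\max_{m\ge2}m^{3/2}L_m$, we have $\sum_{i\ge2}L_i^{2/3}\le W^{2/3}\ln n$. So if $L_1=O(L_2)$, the leading terms of Corollary 2.1 and Theorem 4.1 differ by a factor $O(\log^{3/2}n)$. Some condition on $L_1$ is necessary, because if all other functions vanish, worker 1 can solve the problem alone. We leave open this logarithmic gap for individual sequences, as well as the case of low dimension.

# Appendix

## A. Basic Facts and Auxiliary Results

### A.1 Two Facts from Information Theory

Differential entropy $\mathsf h$ and mutual information $I$ are measured in nats.

**Entropy power inequality** (Shannon and Stam, in Lieb's form; see Dembo et al., 1991). If $X_1,\dots,X_s$ are independent random vectors in $\mathbb R^D$ with finite entropies and second moments, then
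$$\mathsf h\Big(\frac1{\sqrt s}\sum_iX_i\Big)\ge\frac1s\sum_i\mathsf h(X_i).\tag{4}$$

**Fano's inequality.** Suppose an event has probability $P$ under the joint law of $(U,\Pi)$, and probability at most $P_0$ under the product of the marginals. Data processing for relative entropy gives
$$P\ln(1/P_0)\le I(U;\Pi)+\ln2.\tag{5}$$

### A.2 Random Rounding

Define
$$\varphi(u)=\min\{u^{5/6},u^{1/2}\},\qquad\beta(u)=\log_2(1+u)+u\log_2(1+1/u).$$
Both functions are concave, increasing and vanish at $0$. We have $\min\{1,u\}\le\varphi(u)$ and $\beta(u)\le\log_2(e(1+u))$. Since also $\beta(u)=O(u\log(1/u))$ as $u\to0$, the ratio $\beta/\varphi$ is bounded by an absolute constant.

**Lemma A.1.** *Let $v\in\mathbb R^d$ and $u=\|v\|/\tau$. Then*
$$\mathbf E\|\mathcal Q_\tau(v)\|_0\le d\min\{1,u\},\qquad\mathbf E\|\mathcal Q_\tau(v)-v\|^2\le\tau^2\min\{\tfrac14,u\}.$$
*Moreover, a fixed prefix code represents $\mathcal Q_\tau(v)$ with at most $2+4d\beta(u)$ bits in expectation.*

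*Proof.* Put $z_l=\sqrt d\,|v_l|/\tau$, so that $\sum_lz_l\le du$. Coordinate $l$ is non-zero with probability $\min\{1,z_l\}$, and its variance is at most $\frac{\tau^2}d\min\{\frac14,z_l\}$. Summing over $l$ proves the first two claims.

The message is an integer vector whose $\ell_1$-norm $S$ satisfies $\mathbf ES\le du$. Let $R=\binom{S+d}d$. Then $R\ge S+1$, $R\ge2^{\min\{S,d\}}$ and $\log_2R\le d\beta(S/d)$. Send $S+1$ in the Elias gamma code, using at most $1+2\log_2(S+1)$ bits. Next send the vector of absolute values with $\lceil\log_2R\rceil$ bits. Finally send the signs of the at most $\min\{S,d\}$ non-zero entries. The total is at most $2+4\log_2R$, and Jensen's inequality finishes the proof. ∎

## B. Missing Proofs for TREE-MARINA

### B.1 Non-Convex Problems

For $k\ge1$ write $u_i^k=\|\delta_i^k\|/\tau_k$. The next lemma controls both the traffic and the error. It holds for every trajectory whose steps have length at most $\gamma$.

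**Lemma B.1.** *If $\tau=\Lambda\gamma\rho^{-3/2}$, then*
$$\Sigma:=\sum_{k=1}^{K-1}\frac1n\sum_{i=1}^n\varphi(u_i^k)\le13\rho(K-1).$$

*Proof.* Let $q\in(\frac23,\frac56]$ and $s=\frac{3q-2}2\in(0,\frac14]$. For $z\ge0$, splitting the sum at $zr=1$ into two geometric series gives
$$\sum_{r\in\{1,2,4,\dots\}}\frac{\min\{(zr)^{3q/2},(zr)^{3/4}\}}r\le z\Big(\frac1{1-2^{-s}}+\frac1{1-2^{-1/4}}\Big)\le\frac{13z}{2(3q-2)}.\tag{6}$$
The last step uses $1-2^{-s}\ge4s(1-2^{-1/4})$ and $2/(1-2^{-1/4})<13$.

At most $(K-1)/r$ indices $k\in[1,K-1]$ have $r_k=r$. For each of them,
$$\frac{\|x^k-x^{k-r}\|}{\tau_k}\le\frac{\gamma r^{3/2}}\tau=\frac{(\rho r)^{3/2}}\Lambda.\tag{7}$$

We first use the individual constants. By (7), $u_i^k\le(z_ir_k)^{3/2}$ with $z_i=\rho(L_i/\Lambda)^{2/3}$. Applying (6) with $q=5/6$ to each worker yields
$$\Sigma\le13\rho(K-1)\,(\bar L_{2/3}/\Lambda)^{2/3}.$$

Next let $q\in(\frac23,\frac56]$ and $z=\rho(\mathcal L_q/\Lambda)^{2/3}$. By (7), the $q$-th power mean of $u_1^k,\dots,u_n^k$ is at most $(zr_k)^{3/2}$, and hence so is their power mean of order $\frac12$. Since $\varphi(u)\le\min\{u^q,u^{1/2}\}$, we get
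$$\frac1n\sum_i\varphi(u_i^k)\le\min\{(zr_k)^{3q/2},(zr_k)^{3/4}\}.$$
Now (6) implies
$$\Sigma\le13\rho(K-1)\,\big((3q-2)^{-3/2}\mathcal L_q/\Lambda\big)^{2/3}.$$
This inequality also holds for $q\in(\frac56,1]$. Indeed, (6) at $q=\frac56$ has right-hand side $13z$, while $\mathcal L_{5/6}\le\mathcal L_q$ and $3q-2\le1$.

Taking the infimum of these bounds proves the lemma. The same argument applies when $\tau$ is set using an upper bound on $\Lambda$. ∎

**Proof of Theorem 2.1.**

*Communication.* The first round costs at most $d$. By Lemmas A.1 and B.1, the remaining rounds cost at most $d\,\mathbf E\Sigma\le13\rho d(K-1)$. By concavity of $\beta$, the bit cost of the first round is at most $2+4d\beta(G_0/\tau_0)$. That of the remaining rounds is at most $2(K-1)+O(d\,\mathbf E\Sigma)$.

*Error of the estimator.* Let $e^k=g^k-\nabla f(x^k)$. By Lemma A.1 and independence across workers, $\mathbf E\|e^0\|^2\le\tau_0^2/(4n)=\varepsilon^2/256$. For $k\ge1$,
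$$e^k=e^{k-r_k}+\xi^k,\qquad\xi^k=\frac1n\sum_i\big(\mathcal Q_{\tau_k}(\delta_i^k)-\delta_i^k\big).$$
Condition on everything that precedes the rounding at iteration $k$. Then $e^{k-r_k}$ is fixed, and the summands of $\xi^k$ are independent with mean zero. Therefore
$$\mathbf E\|e^k\|^2=\mathbf E\|e^{k-r_k}\|^2+\mathbf E\|\xi^k\|^2,\qquad r_k\,\mathbf E\|\xi^k\|^2\le\frac{\tau^2}{n^2}\sum_i\mathbf E\varphi(u_i^k).$$
The map $k\mapsto k-r_k$ clears the lowest non-zero binary digit of $k$. So after unrolling the recursion, $\mathbf E\|\xi^s\|^2$ appears in $\mathbf E\|e^k\|^2$ at most once, and only if $s\le k<s+r_s$. With $\mathcal E^2=\frac1K\sum_{k<K}\|e^k\|^2$, it follows that
$$\mathbf E\mathcal E^2\le\frac{\varepsilon^2}{256}+\frac1K\sum_{s=1}^{K-1}r_s\mathbf E\|\xi^s\|^2\le\frac{\varepsilon^2}{256}+\frac{\tau^2\,\mathbf E\Sigma}{nK}\le\frac{\varepsilon^2}{256}+\frac{13\Lambda^2\gamma^2}{n\rho^2}.\tag{8}$$

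*Descent.* Define $x^K$ by the same update rule. Smoothness of $f$ gives
$$f(x^{k+1})\le f(x^k)-\gamma\|g^k\|+\gamma\|e^k\|+\frac{L_f\gamma^2}2,$$
which is also true when $g^k=0$. Summing over $k<K$, we obtain on every trajectory
$$\bar g\le\frac{\Delta_0}{\gamma K}+\frac{L_f\gamma}2+\mathcal E.$$

*Output.* At least $K/2$ indices satisfy $\|g^k\|\le2\bar g$. The root mean square of $\|\nabla f(x^k)\|$ over these indices is therefore at most $2\bar g+\sqrt2\,\mathcal E$. Minkowski's inequality and (8) give
$$\big(\mathbf E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{2\Delta_0}{\gamma K}+L_f\gamma+(2+\sqrt2)\Big(\frac\varepsilon{16}+\frac{\sqrt{13}\,\Lambda\gamma}{\rho\sqrt n}\Big).$$
Since $(2+\sqrt2)\sqrt{13}<13$, the right-hand side is at most $\frac\varepsilon2+M\gamma+\frac\varepsilon4=\varepsilon$. ∎

**Proof of Corollary 2.1.** This choice of $\rho$ gives $M=14L_f$, so $\rho(K-1)\le224\Lambda\Delta_0/(\sqrt n\varepsilon^2)$. By (3), $\rho\ge1/n$. Hence $1+\rho d\le2\rho d$ when $d\ge n$. ∎

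### B.2 PŁ Condition

**Proof of Theorem 2.2.** We run phases $s=0,\dots,\lceil\log_2(\Delta_0/\varepsilon)\rceil-1$. Phase $s$ starts from a point with gap at most $\Delta_s=2^{-s}\Delta_0$. It runs the method of Corollary 2.1 with gap bound $\Delta_s$ and accuracy $\sqrt{\mu\Delta_s/2}$, and then computes $\nabla f(\hat x)$ in one uncompressed round. If $\|\nabla f(\hat x)\|^2\le\mu\Delta_s$, the point $\hat x$ is accepted. Otherwise the attempt is repeated from the same starting point with fresh randomness.

By Assumption 2.1, an accepted point has gap at most $\Delta_{s+1}$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Since $\mu\le L_f$, an attempt takes $O(L_f/\mu)$ rounds, and it costs $O(d+d\Lambda/(\mu\sqrt n))$. Whether an attempt is made depends only on earlier attempts, so a phase costs at most twice this amount in expectation. ∎

### B.3 Similar Workers

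**Proof of Theorem 3.1.** Let $\Lambda'=\max\{\Lambda_\psi,L_f/\sqrt n\}$ and $\rho=\Lambda'/(\sqrt nL_f)$. Use the parameters of Theorem 2.1 with $\Lambda'$ in place of $\Lambda$ and with $M=L_f+18\Lambda'/(\rho\sqrt n)=19L_f$.

Let $\tilde\delta_i^k$ be the gradient differences of $f_i-\psi$. Then $\delta_i^k-\delta_j^k=\tilde\delta_i^k-\tilde\delta_j^k$. Because $\varphi$ is increasing and subadditive, averaging over the random index $j$ gives
$$\mathbf E_j\,\frac1n\sum_i\varphi\Big(\frac{\|\delta_i^k-\delta_j^k\|}{\tau_k}\Big)\le\frac2n\sum_i\varphi\Big(\frac{\|\tilde\delta_i^k\|}{\tau_k}\Big).$$
Now define $\Sigma$ using the vectors that are actually rounded. Lemma B.1, applied to the functions $f_i-\psi$, shows that $\mathbf E\Sigma\le26\rho(K-1)$.

Conditionally on the past and on $j$, the increment $e^k-e^{k-r_k}$ is again an average of independent, centered rounding errors. So (8) holds with $26\Lambda'^2$ in place of $13\Lambda^2$. Since $(2+\sqrt2)\sqrt{26}<18$, the rest of the proof of Theorem 2.1 is unchanged. The cost is at most $d+(26\rho+1/n)\,d\,(K-1)$, which is the stated bound. ∎

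## C. Missing Proofs for the Lower Bound

### C.1 The Hard Instance

Let $D'=\lfloor d/(2T)\rfloor$ and $D=d-TD'\ge d/2$. Write $x=(w,y_1,\dots,y_T)$ with $w\in\mathbb R^D$ and $y_t\in\mathbb R^{D'}$. For $i\le m$ and $t\le T$, draw independently
$$a_{it}\sim\mathcal N(0,I_D/D),\qquad v_t\sim\mathrm{Unif}\{\pm1/\sqrt{D'}\}^{D'},$$
and set $u_t=m^{-1/2}\sum_ia_{it}$. Let $\mathcal G$ be the event that all $a_{it}$ and all $u_t$ have norm at most $2$. Gaussian concentration gives $\Pr(\mathcal G^c)\le(m+1)Te^{-D/2}$.

Let $b(r)$ equal $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and $0$ for $r\ge2$. Then $b'$ is Lipschitz and $(b')^2=\pi^2b(1-b)$. Define
$$p_t=b(4\|y_t-v_t\|),\qquad\theta_t=b(16\|w-u_t\|),\qquad\eta_t=\frac1{1+\|y_t-v_t\|^2},$$
$$\alpha_t=p_1\cdots p_{t-1}(1-p_t),\qquad\chi(w)=b(\|w\|/10)\,w.$$
We have $\alpha_t\ge0$ and $\sum_t\alpha_t\le1$, and
$$\|\nabla p_t\|^2=16\pi^2p_t(1-p_t),\qquad\|\nabla\theta_t\|\le8\pi,\qquad\|\chi\|\le20,\qquad\|\nabla\chi\|_{\rm op}\le1+\pi.\tag{9}$$

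The unscaled local functions are
$$F_i(x)=\frac{\|w\|^2}2+\sum_{t=1}^T\Big(\frac{(\|y_t\|-1)_+^2}2-100p_t\Big)-\sum_{t=1}^T\alpha_tH_{it},$$
$$H_{it}=\sqrt m\,\langle a_{it},\chi(w)\rangle+10^{-3}\theta_t\eta_t.$$
Their average $F=\frac1m\sum_iF_i$ has the same form, with $H_t=\langle u_t,\chi(w)\rangle+10^{-3}\theta_t\eta_t$ in place of $H_{it}$.

Informally, $\alpha_t$ selects the first block $y_t$ that has not reached $v_t$. The oracle reveals $v_t$ only when $w$ is near $u_t$, and each worker sees only its own summand of $u_t$. The same large block $w$ is reused for every $t$.

**Lemma C.1.** *There is an absolute constant $\ell$ such that the following hold on $\mathcal G$.*

1. *Each $F_i$ is $\ell\sqrt m$-smooth, and $\|\nabla F_i(0)\|\le3\sqrt m$.*
2. *$F(0)-\inf F\le141T$.*
3. *If $\|y_T-v_T\|\ge\frac12$, then $\|\nabla F(x)\|>c_0:=10^{-5}$.*

*Proof.* **Part 1.** Restrict all functions to a line with unit direction $(h_0,h_1,\dots,h_T)$, and let primes denote derivatives along it. First derivatives are locally Lipschitz, and statements about second derivatives hold almost everywhere on the line. The function $p_j$ depends only on $y_j$ and is $O(1)$-smooth, so $|p_j''|=O(\|h_j\|^2)$.

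Let $\nu=\bigotimes_j\nu_j$ be the law of independent bits $z_j$ with means $p_j$. Then $\alpha_t$ is the probability that the first zero is at position $t$. These events are disjoint, so
$$\sum_t|\alpha_t'|\le\|\nu'\|_1,\qquad\sum_t|\alpha_t''|\le\|\nu''\|_1.$$
Put $Z_j=p_j'(z_j-p_j)/(p_j(1-p_j))$. If $p_j\in\{0,1\}$, then $p_j'=0$ and we put $Z_j=0$. Under $\nu$ the $Z_j$ are independent and centered, and (9) gives $V:=\sum_j\mathbf E_\nu Z_j^2\le16\pi^2$. By the product rule,
$$\nu'=\nu\sum_jZ_j,\qquad\nu''=\nu\Big[\Big(\sum_jZ_j\Big)^2-\sum_jZ_j^2\Big]+\sum_j(2z_j-1)\,p_j''\prod_{l\ne j}\nu_l.$$
Hence $\|\nu'\|_1\le\sqrt V$ and $\|\nu''\|_1\le2V+2\sum_j|p_j''|$. Both are $O(1)$, independently of $T$.

On $\mathcal G$, the quantities $H_{it}$, $H_{it}'$ and $H_{it}''$ are uniformly $O(\sqrt m)$. Therefore $|(\sum_t\alpha_tH_{it})''|=O(\sqrt m)$. The other terms of $F_i$ are separable over the blocks and contribute $O(1)$. Thus, for an absolute constant $\ell$, both functions $\frac{\ell\sqrt m}2\|x\|^2\pm F_i$ are convex. This is equivalent to $\ell\sqrt m$-smoothness.

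Near the origin all $p_t$ vanish. So $\nabla F_i(0)=-\nabla H_{i1}(0)$, which has norm at most $2\sqrt m+1$.

**Part 2.** We have $F(0)\le0$ and $|H_t|\le41$. Hence $F\ge-100T-41$.

**Part 3.** Suppose that $p_T=0$ and $\|\nabla F(x)\|\le c_0$. With the values $H_t$ held fixed, $\sum_t\alpha_tH_t$ is affine in $p_j$ and bounded by $41$ in absolute value on $[0,1]$. Its slope is thus at most $82$ in absolute value. Therefore
$$\nabla_{y_j}F=(\|y_j\|-1)_+\frac{y_j}{\|y_j\|}-A_j\nabla p_j-10^{-3}\alpha_j\theta_j\nabla\eta_j,\qquad A_j\ge18.\tag{10}$$
The last two terms, with their signs, are non-negative multiples of $y_j-v_j$. Moreover, $\langle y_j,y_j-v_j\rangle\ge0$ when $\|y_j\|\ge1$. The three terms thus have non-negative pairwise inner products, so each has norm at most $\|\nabla_{y_j}F\|$. With (9), this gives
$$\|y_j\|\le1+c_0\ \text{ for all }j,\qquad\sum_jp_j(1-p_j)\le c_0^2.$$

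Let $t$ be the first index with $p_t\le\frac12$. Then
$$1-\alpha_t\le\sum_{j<t}(1-p_j)+p_t\le2c_0^2.$$
So $\bar u=\sum_j\alpha_ju_j$ satisfies $\|\bar u\|\le2$ and $\|\bar u-u_t\|\le8c_0^2$.

Next,
$$\nabla_wF=w-\nabla\chi(w)^\top\bar u-10^{-3}\sum_j\alpha_j\eta_j\nabla\theta_j.$$
By (9), $\|w-\nabla\chi(w)^\top\bar u\|\le0.03$, and hence $\|w\|\le2(1+\pi)+0.03<10$. In this region $\nabla\chi=I$. It follows that $\|w-u_t\|\le0.03+8c_0^2<\frac1{16}$, that is, $\theta_t=1$.

Finally, $r=\|y_t-v_t\|$ lies in $[\frac14,3]$, because $p_t<1$ and $\|y_t\|\le2$. So $\|\nabla\eta_t\|=2r/(1+r^2)^2\ge0.06$. For $j=t$, the last term of (10) then has norm at least $10^{-3}\cdot\frac12\cdot0.06>c_0$, a contradiction. ∎

### C.2 The Cost of One Stage

Put $B=\lfloor mD/40\rfloor$.

**Lemma C.2.** *Let $m\ge2$ and $D\ge\max\{10,2\ln(mN)\}$. Workers $1,\dots,m$ hold independent vectors $a_i\sim\mathcal N(0,I_D/D)$. They run a deterministic protocol whose transcript $\Pi$ has at most $B$ bits. Worker $i$ then lists at most $N$ points, as a function of $(a_i,\Pi)$. The probability that some listed point is within distance $\frac18$ of $u=m^{-1/2}\sum_ia_i$ is at most $\frac12$.*

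*Proof.* Split the workers into two sets, each of size at least $m/3$. It suffices to bound by $\frac14$ the success probability of each set. Fix one set and condition on its inputs. Its lists are now functions of $\Pi$.

Let $S$ be the other set, $s=|S|$, and $U=s^{-1/2}\sum_{i\in S}a_i\sim\mathcal N(0,I_D/D)$. Then $u$ equals $\sqrt{s/m}\,U$ plus a fixed vector. So success implies that $U$ lies in a union, determined by $\Pi$, of at most $mN$ balls of radius $\sqrt3/8$.

The density of $U$ is at most $(D/2\pi)^{D/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/D)^{D/2}$. Any fixed such union therefore has probability at most
$$mN(3e/64)^{D/2}\le mNe^{-D}\le e^{-D/2}.$$

Each published bit depends only on the earlier bits and on one input. So the set of inputs that produce a given transcript is a product set. Conditionally on $\Pi$, the vectors $a_i$, $i\in S$, are thus independent. Each is a Gaussian restricted to a set of positive measure, so it has finite entropy and second moment. By (4),
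$$\mathsf h(U\mid\Pi)\ge\frac1s\sum_{i\in S}\mathsf h(a_i\mid\Pi)=\frac1s\mathsf h(a_S\mid\Pi).$$
Also $\mathsf h(U)=\frac1s\mathsf h(a_S)$. The possible transcripts form a prefix-free set, so there are at most $2^B$ of them. Consequently,
$$I(U;\Pi)\le\frac{I(a_S;\Pi)}s\le\frac{B\ln2}s\le0.052D.$$
By (5), the success probability is at most $(0.052D+\ln2)/(D/2)\le\frac14$. ∎

### C.3 Proof of Theorem 4.1

*Scaling.* Let $\lambda=\sqrt mL_m/(\ell n)$ and $\sigma=2\varepsilon/(c_0\lambda)$. Define
$$f_i(x)=\frac nm\lambda\sigma^2F_i(x/\sigma)\quad(i\le m),\qquad f_i=0\quad(i>m).$$
Then $f(x)=\lambda\sigma^2F(x/\sigma)$. Take $c=c_0^2/(564\ell)$. On $\mathcal G$, Lemma C.1 shows that $f_1,\dots,f_m$ are $L_m$-smooth, that $G_0\le6\sqrt m\,\varepsilon/c_0$, and that
$$\Delta_0\le\frac{564\,T\varepsilon^2}{c_0^2\lambda}\le\Delta.$$
So the instance is admissible on $\mathcal G$ when $C$ is large. Moreover, $\|\nabla F(x/\sigma)\|>c_0$ means $\|\nabla f(x)\|>2\varepsilon$. From now on we use unscaled coordinates. We ignore the queries of workers $i>m$, whose answers are always zero.

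*A simulated run.* Let $F_i^{[t]}$ be obtained from $F_i$ by replacing $\theta_t$ and $p_t,\dots,p_T$ with zero. It depends only on $a_{it}$ and on the variables $a_{lj},v_j$ with $j<t$. It coincides with $F_i$ on the open set
$$\big\{x:\ \|w-u_t\|>\tfrac18\ \text{ and }\ \|y_j-v_j\|>\tfrac12\text{ for all }j\ge t\big\}.\tag{11}$$

We simulate the protocol with a counter $t$, initially $1$. When worker $i$ queries $(w,y)$, we increment $t$ for as long as $t\le T$ and $\|w-u_t\|\le\frac18$. If $t$ reaches $T+1$, the simulation *aborts*. Otherwise the query is answered using $F_i^{[t]}$. *Stage $t$* is the period in which the counter equals $t$.

*The simulation is faithful.* Let $\mathcal H$ be the event that, in the simulation, either

- a query answered in some stage $t$ has $\|y_j-v_j\|\le\frac12$ for some $j\ge t$, or
- the output has $\|y_T-v_T\|\le\frac12$.

The queries answered in stages $1,\dots,j$ are determined by the seed, the vectors $a_{it}$, and $v_1,\dots,v_{j-1}$. They are therefore independent of $v_j$. In the same way, the simulated output is independent of $v_T$.

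For fixed $y$, the inequality $\|y-v_j\|\le\frac12$ forces $y\ne0$ and $\langle v_j,y/\|y\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3D'/8}$. Hence
$$\Pr(\mathcal H)\le(mNT+1)e^{-3D'/8}.$$
Outside $\mathcal H$, every answered query lies in the set (11). By induction over the queries, the real run then agrees with the simulation until the latter stops or aborts.

For large $C$, the condition on $d$ ensures that $\Pr(\mathcal H)\le0.01$, that $\Pr(\mathcal G^c)\le0.01$, and that Lemma C.2 applies.

*Many stages are expensive.* Call stage $t$ *short* if the counter passes from $t$ to $t+1$ after at most $B$ bits have been published in that stage. Condition on the seed, on all $v_j$, and on all $a_{lj}$ with $j<t$. This determines whether stage $t$ is reached, as well as the state of every party at that moment. The vectors $a_{1t},\dots,a_{mt}$ remain independent Gaussians.

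From that state, continue the protocol with all queries answered by $F_i^{[t]}$, ignoring the counter. Stop when the protocol ends or is about to publish bit number $B+1$ of the stage. This is a deterministic protocol in which the only private input of worker $i$ is $a_{it}$. The $w$-parts of that worker's queries, including a query pending at the start of the stage, form a list as in Lemma C.2.

This continuation agrees with the simulation up to and including the first query with $\|w-u_t\|\le\frac18$. By Lemma C.2, stage $t$ is short with probability at most $\frac12$. By Markov's inequality, the probability that at least $3T/4$ stages are short is at most $\frac23$.

If the simulation aborts with fewer than $3T/4$ short stages, then more than $T/4$ stages contain at least $B+1$ bits. In that case more than $TmD/160$ bits have been published.

*Conclusion.* Suppose the protocol publishes at most $TmD/4000$ bits in expectation on every admissible instance. Then the probability that $\mathcal G$ holds and the real run publishes more than $TmD/160$ bits is at most $0.04$. So with probability at least $1-0.02-\frac23-0.04>\frac14$, all of the following hold:

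- $\mathcal G$ occurs and $\mathcal H$ does not;
- fewer than $3T/4$ stages are short;
- the real run publishes at most $TmD/160$ bits.

On this event the simulation cannot abort, so it coincides with the entire real run. The output then has $\|y_T-v_T\|>\frac12$, and Lemma C.1 gives $\|\nabla f(\hat x)\|>2\varepsilon$. Hence $\mathbf E[\mathbf 1_{\mathcal G}\|\nabla f(\hat x)\|^2]>\varepsilon^2$, which contradicts the guarantee of the protocol. Since $D\ge d/2$, the theorem follows. ∎

### C.4 Proof of Corollary 4.1

*Upper bound.* On the class $\bar L_q\le L$ we have
$$\Lambda\le\bar L_{2/3}\le\Lambda':=n^{\max\{0,\,1/q-3/2\}}L.$$
On the class $\mathcal L_q\le L$ with $q>2/3$, we may instead take $\Lambda'=(3\min\{q,1\}-2)^{-3/2}L$. In both cases (3) gives $L_f\le\sqrt n\Lambda'$. Apply Theorem 2.1 with these upper bounds and $\rho=1/n$. For $d\ge n$, the expected total number of bits is
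$$O\Big(nd\log\Big(2+\frac G{\sqrt n\,\varepsilon}\Big)+\frac{d\sqrt n\,\Lambda'\Delta}{\varepsilon^2}\Big),$$
and the second term dominates for small $\varepsilon$.

*Lower bound.* For small $\varepsilon$, the instances of Theorem 4.1 satisfy $G_0\le G$. If $q\ge2/3$, apply that theorem with $m=n$ and all $L_i=L$. These instances belong to both classes. If $q<2/3$, apply it with $m=2$, $L_1=L_2=(n/2)^{1/q}L$, and $L_i=0$ for $i>2$. ∎
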